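# Extendible channels lose their distillation advantage at the square of the receiver's dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-extendible channels are a semidefinite relaxation of one-way local operations and classical communication (1W-LOCC). We determine how large $k$ must be, in the worst case over states, for this relaxation to describe entanglement distillation accurately. If the receiver's system has dimension $d$, the square roots of the optimal fidelities under the two classes differ by at most $9d/\sqrt k$, whatever the sender's dimension and the size of the target. The worst-case difference is of order $\min\{1,d/\sqrt k\}$ for all $d$ and $k$. For $k\ll d^2$ we construct states, with a large sender's system, on which $k$-extendible channels reach fidelity near one and 1W-LOCC only fidelity near zero. This holds even if the extension must be fully no-signaling. On states of the same family, at any fixed error below $1/2$, the converse bound of Kaur, Das, Wilde, and Winter is attained up to $o(1)$ ebits for $d\ll k\ll d^2$, and it is too large by $\log_2 d-O(1)$ ebits for $k\gg d^2$.

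---

*Introduction*—A benchmark for a quantum device should be computable, and it should lie close to what the device could really achieve. For entanglement distillation and quantum communication with forward classical messages, the true optimum is a nonconvex optimization over encoders and decoders. Kaur, Das, Wilde, and Winter [1,2] obtained computable benchmarks by enlarging 1W-LOCC to the class of $k$-extendible channels. Their approach has since been applied to teleportation, error correction, and secret key distillation [3,4]. The class shrinks as $k$ grows, and one would like to know when it becomes a faithful substitute for 1W-LOCC.

In this paper, we show that for entanglement distillation, in the worst case over states, this happens when $k$ passes the square of the receiver's dimension $d$. We first round any $k$-extendible protocol to a 1W-LOCC protocol, losing $O(d/\sqrt k)$ in root fidelity. We then construct states on which a loss of this order is unavoidable. The same states show when the converse bound of [1] is tight and how loose it can become.

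The closest earlier result is the de Finetti theorem of Berta, Borderi, Fawzi, and Scholz [5], who impose a stronger no-signaling condition than [1]. For a target of Schmidt rank $M$, their method gives an error $\mathrm{poly}(dM)/\sqrt k$, up to a logarithmic factor that involves the sender's dimension. They asked for the optimal dimension dependence of their theorem. De Finetti bounds have since been sharpened for constrained extensions and channels [6,7] and for states [8], and optimal rates in $k$ at fixed dimensions were found in [9]. To our knowledge, these works give neither a bound on the distillation fidelity that is independent of $M$ nor a matching lower bound in $d$. A different class, the maps with extendible Choi operators, can distill from almost every state [10].

All proofs are given in the supplementary material that follows the discussion.

*Extendible channels and distillation*—All systems shared by Alice and Bob are finite dimensional, and $\Phi^M$ denotes the maximally entangled state of Schmidt rank $M$. Let $k\ge2$. Following [1], a channel $\mathcal K_{AB\to A'B'}$ is $k$-extendible if there is a channel $\mathcal M_{AB_1\cdots B_k\to A'B'_1\cdots B'_k}$ that is covariant under permutations of the $k$ Bobs and satisfies

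$$\operatorname{Tr}_{B_2'\cdots B_k'}\circ\,\mathcal M=\mathcal K\circ\operatorname{Tr}_{B_2\cdots B_k}.\tag{1}$$

We call $\mathcal M$ *fully no-signaling* if, in addition, no Bob's input affects the joint output of all the other parties. This is the condition placed on the receivers in [5].

Let $F_k(\rho,M)$ be the largest value of $\operatorname{Tr}\{\Phi^M\mathcal K(\rho_{AB})\}$ over $k$-extendible channels. Define $F_k^{\rm NS}$ in the same way using fully no-signaling extensions, and $F_\to$ using 1W-LOCC from Alice to Bob. Then

$$F_\to\le F_k^{\rm NS}\le F_k .$$

The one-shot distillable entanglement $D^{(k)}(\rho,1,\varepsilon)$ is the largest $\log_2M$ for which $F_k(\rho,M)\ge1-\varepsilon$. By [1, Theorem 2], every such $M$ obeys

$$-\log_2\!\left[\frac1M+\frac1k-\frac1{Mk}\right]\le E_k^\varepsilon(A;B)_\rho ,\tag{2}$$

where $E_k^\varepsilon$ is the $\varepsilon$-hypothesis-testing divergence from $\rho$ to the nearest $k$-extendible state.

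*Rounding to one-way LOCC*—Our first result holds for every state and involves only Bob's input dimension.

**Theorem 1.** *For every state $\rho_{AB}$, every $M$, and every $k\ge2$,*

$$\sqrt{F_k(\rho,M)}\le\sqrt{F_\to(\rho,M)}+\frac{9|B|}{\sqrt k}.$$

In the proof, Alice runs the extension on $k$ simulated Bobs, purifies their outputs to a state of $k$ bosons, and sends these through a 50:50 beamsplitter. She measures one output by heterodyne detection. The conditional state of the other output defines Bob's decoder.

Symmetric purification and coherent-state measurements come from [11], and rounding by conditional states from [5,12]. What we add is the use of the fact that heterodyne outcomes at the two outputs differ by exactly Gaussian noise. This lets us control the rounding error in operator norm, which removes the dependence on $M$. The scale $|B|^2$ is also the number of ports needed in port-based teleportation [13].

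Let $Q_{\rm I}^{(k)}(\mathcal N,n,\varepsilon)$ be the $n$-use quantum capacity of a channel $\mathcal N_{A\to B}$ with $k$-extendible post-processing [1]. Let $Q_{\rm I}^{\to}$ be its counterpart with 1W-LOCC post-processing. Applying Theorem 1 to the output of $\mathcal N^{\otimes n}$, and using $F_k-F_\to\le2(\sqrt{F_k}-\sqrt{F_\to})$, gives the following.

**Corollary 1.** *Whenever $\varepsilon'=\varepsilon+18|B|^n/\sqrt k<1$,*

$$Q_{\rm I}^{\to}(\mathcal N,n,\varepsilon)\le Q_{\rm I}^{(k)}(\mathcal N,n,\varepsilon)\le Q_{\rm I}^{\to}(\mathcal N,n,\varepsilon').$$

Forward classical communication does not increase quantum capacity [14]. Hence, if $k/|B|^{2n}\to\infty$, the asymptotic rate at vanishing error with $k$-extendible post-processing equals the unassisted quantum capacity. For the qubit depolarizing channel, $k\gg4^n$ suffices.

*States with a hidden address*—We now show that Theorem 1 is optimal up to the constant. Let $A=\mathbb C^q\otimes\mathbb C^t$, and let $U_1,\dots,U_L$ be unitaries on $A$. Each of them defines a $q$-dimensional subsystem $A_y$ through the embedding

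$$\iota_y(X)=U_y(X\otimes I_t)U_y^\dagger .$$

We also write $\iota_y$ for $\iota_y\otimes\mathrm{id}$. Bob holds $B=QY$, with $|Q|=q$ and $|Y|=L$, and the state is

$$\rho_{AQY}=\frac1{Lt}\sum_{y=1}^L\iota_y(\Phi^q)\otimes|y\rangle\langle y|_Y .\tag{3}$$

Thus $Q$ is maximally entangled with $A_y$, but only Bob knows the address $y$. Giving the receiver a label that the sender lacks is also the idea behind retrocorrectable and rocket channels [15,16].

**Theorem 2.** *For all integers $q,L,k_0\ge2$ and all $\xi>0$, there exist $t$ and $U_1,\dots,U_L$ such that the state (3) has the following properties whenever $2\le k,M\le k_0$.*

*(a) One-way LOCC obeys*

$$F_\to(\rho,M)\le(1+\xi)\left(\sqrt{\frac{\min\{1,q/M\}}{L}}+\frac1{\sqrt M}\right)^2 .$$

*(b) Fully no-signaling extensions achieve*

$$F_k^{\rm NS}(\rho,M)\ge1-\xi-4\left(\frac{M(k+LM)}{q^2}\right)^{1/3}.$$

*(c) If $M>q$, then*

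$$F_k(\rho,M)\ge\frac{q}{(1+\xi)M}\left(1+\sqrt{\frac{k}{q(M-q)}}\right)^{-2}.$$

For part (a), we choose the $U_y$ at random, so that Alice can do little better than guess the address.

The channel in part (b) is a signed combination of local protocols. It gives weight nearly one to each of Alice's $L$ possible guesses, and it restores normalization by giving negative weight to a protocol in which she outputs noise. Such a combination satisfies every no-signaling constraint automatically. The work lies in showing that its $k$-fold extension is completely positive. We use the fact that a random unitary and its conjugate act almost independently on inputs that contain no maximally entangled pair between the two; a similar observation is used in [17].

Theorems 1 and 2 together determine the worst case.

**Corollary 2.** *Let all suprema run over states with $|B|\le d$ and over all $M$. For every $d\ge1$ and $k\ge2$,*

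$$2^{-12}\min\Big\{1,\frac d{\sqrt k}\Big\}\le\sup\Big(\sqrt{F_k}-\sqrt{F_\to}\Big)\le9\min\Big\{1,\frac d{\sqrt k}\Big\}.$$

*Moreover, $\sup(F_k-F_\to)$ and $\sup(F_k^{\rm NS}-F_\to)$ both tend to one if $k/d^2\to0$, and both tend to zero if $k/d^2\to\infty$.*

*Tightness of the extendibility converse*—The states (3) also show how far the bound (2) can be improved. Let $b_k(\rho,\varepsilon)$ be the supremum of $\log_2M$ over all $M$ that satisfy (2).

**Corollary 3.** *Fix $\varepsilon\in(0,1/2)$. There are a constant $L$ and states $\rho_q$ with $|B|=Lq$ for which the following hold as $q\to\infty$.*

*(i) If $k/q\to\infty$, then $b_k(\rho_q,\varepsilon)=\log_2\frac q{1-\varepsilon}+o(1)$.*

*(ii) If $k/q\to\infty$ and $k/q^2\to0$, then $D^{(k)}(\rho_q,1,\varepsilon)=\log_2\frac q{1-\varepsilon}+o(1)$.*

*(iii) If $k/q^2\to\infty$, then $D^{(k)}(\rho_q,1,\varepsilon)=0$ for all large $q$.*

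Throughout the window $q\ll k\ll q^2$, no converse that is valid for all $k$-extendible channels can improve on (2) for these states by more than $o(1)$ ebits. This is so even though 1W-LOCC cannot distill a single ebit from them. Beyond the window, the distillable entanglement falls to zero while (2) stays essentially unchanged.

*Discussion*—We have shown that the worst-case distillation advantage of $k$-extendible channels over 1W-LOCC disappears at $k$ of order $|B|^2$. The threshold is the same for the definition of [1] and for fully no-signaling extensions.

Several questions remain. Our examples are one-shot, and their construction gives no explicit bound on Alice's dimension. We have not shown that a fixed memoryless channel can require the level $|B|^{2n}$ of Corollary 1. For $k\gg d^2$, the lower bound in Corollary 2 concerns root fidelity, uses large $M$, and relies on the definition of [1]. The additive gap might decay faster than $d/\sqrt k$ in that range. It would also be interesting to learn whether positive-partial-transpose constraints on the extension lower the threshold.

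---

## Supplementary material

Below, $\|\cdot\|$ is the operator norm and $\pi$ denotes a maximally mixed state.

### S1. Proof of Theorem 1

Put $d=|B|$ and $N=dM$. Let $\mathcal K$ be $k$-extendible with extension $\mathcal M$, and let $F=\operatorname{Tr}\{\Phi^M\mathcal K(\rho)\}$.

*Simulated receivers*—Alice prepares $k$ states $\Phi^d_{R_iB_i}$ and applies $\mathcal M$ to $AB_1\cdots B_k$. Put $C_i=R_iB_i'$ and $S=BA'$, where $B$ is Bob's actual system, and identify each of these with $\mathbb C^N$.

In the resulting state $\omega_{SC_1\cdots C_k}$, the marginal on $R_1\cdots R_k$ is maximally mixed. Equation (1), permutation covariance, and the teleportation identity give

$$F=d^2\operatorname{Tr}\{\Phi^N_{SC_i}\,\omega\}\quad\text{for every }i.\tag{S1}$$

The Choi operator $\Gamma$ of Alice's map $A\to A'C_1\cdots C_k$ commutes with permutations of the $C_i$, and hence so does $\sqrt\Gamma$. Vectorizing $\sqrt\Gamma$ gives a Stinespring dilation whose environment contains copies $\bar C_i$ of the $C_i$. Its output is supported on the symmetric subspace of $(C\bar C)^{\otimes k}$. Alice uses this dilation.

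She then holds $k$ bosons in $N^2$ modes, with annihilation operators $b_{uv}$, where $u$ indexes $C$ and $v$ indexes $\bar C$. Since $\sum_i|u\rangle\langle u'|_{C_i}=\sum_vb_{uv}^\dagger b_{u'v}$, summing (S1) over $i$ yields

$$\sum_{u,u',v}\big\langle\,|u\rangle\langle u'|_S\otimes b_{uv}^\dagger b_{u'v}\big\rangle=\frac{kM}{d}F.\tag{S2}$$

*The protocol*—Alice mixes each mode with a vacuum mode $e_{uv}$, producing $b^\pm_{uv}=(b_{uv}\pm e_{uv})/\sqrt2$. She heterodynes the $+$ modes and sends the outcome $Z\in\mathbb C^{N\times N}$ to Bob.

Let $a_Z$ be the state of $S$ conditioned on $Z$. Define a positive operator $J_Z$ on $C=RB'$ and a number $s_Z$ by

$$(J_Z)_{u'u}=\sum_v\big\langle b_{uv}^{-\dagger}b^-_{u'v}\big\rangle_Z,\qquad s_Z=\|\operatorname{Tr}_{B'}J_Z\|,$$

where $\langle\cdot\rangle_Z$ is the expectation conditioned on $Z$.

The operator $J_Z/s_Z$ is the Choi operator of a completely positive, trace-nonincreasing map $B\to B'$. Bob completes this map to a channel and applies it. (If $s_Z=0$, he applies any channel.) The conditional fidelity $f_Z\in[0,1]$ is at least $d\operatorname{Tr}\{\Phi^N_{SC}(a_Z\otimes J_Z)\}/s_Z$, so

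$$\operatorname{Tr}\{a_Z^TJ_Z\}\le Ms_Zf_Z .\tag{S3}$$

This is a 1W-LOCC protocol, and by Carathéodory's theorem finitely many outcomes suffice to implement the same channel. Therefore $\mathbb Ef_Z\le F_\to$.

*The normalization*—We claim that

$$\mathbb E\Big(s_Z-\frac k{2d}\Big)_+^2\le\frac{9k}4 .\tag{S4}$$

Averaged over $Z$, the $-$ modes contain $m\sim\mathrm{Bin}(k,1/2)$ particles. Given $m$, their $R$ systems are in the state $\pi^{\otimes m}$.

Let $\Lambda$ be the observable that measures the length $\lambda_1$ of the first row of the Young diagram in the Schur–Weyl decomposition of $R^{\otimes m}$. Every weight of an irreducible representation is dominated by its highest weight. Hence $\sum_i|\phi\rangle\langle\phi|_{R_i}\le\Lambda$ for every unit vector $\phi$, and so $s_Z\le\langle\Lambda\rangle_Z$. By Jensen's inequality, the left side of (S4) is at most $\mathbb E(\lambda_1-k/2d)^2$.

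We use the following facts from [18]. On $\pi^{\otimes m}$, the outcome $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of a uniformly random word in $\{1,\dots,d\}^m$. Its mean is at most $m/d+2\sqrt m$.

Since also $\lambda_1\ge m/d$, averaging over $m$ gives $0\le\mathbb E\lambda_1-k/2d\le\sqrt{2k}$. The word can be generated from $k$ independent symbols, each of which is blank with probability $1/2$ and uniform otherwise. Changing one symbol changes $\lambda_1$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}\lambda_1\le k/4$. This proves (S4).

Using (S3), (S4), the Cauchy–Schwarz inequality, and $f_Z^2\le f_Z$, we obtain

$$\mathbb E\operatorname{Tr}\{a_Z^TJ_Z\}\le M\Big(\frac k{2d}F_\to+\frac32\sqrt{kF_\to}\Big)\le\frac{kM}{2d}\Big(\sqrt{F_\to}+\frac{3d}{2\sqrt k}\Big)^2 .\tag{S5}$$

*Comparing the two outputs*—For the analysis, suppose that the $-$ modes are also heterodyned, with outcome $Z'$. On random $N\times N$ matrices $X$, define a seminorm by

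$$\|X\|_*^2=\mathbb E\operatorname{Tr}\{a_Z^TXX^\dagger\}.$$

Heterodyne moments are antinormally ordered. In particular, $\mathbb E[Z'Z'^\dagger\,|\,Z]=J_Z+NI$. The same rule applied to the $+$ modes, together with (S2), gives the first of the identities

$$\|Z\|_*^2=\frac{kM}{2d}F+N,\qquad\|Z'\|_*^2=\mathbb E\operatorname{Tr}\{a_Z^TJ_Z\}+N.\tag{S6}$$

A beamsplitter maps coherent states to coherent states. Therefore $(Z-Z')/\sqrt2$ is distributed as the heterodyne outcome of the vacuum modes $e_{uv}$. That is, $Z-Z'=G_1+iG_2$, where $G_1$ and $G_2$ have independent real standard Gaussian entries.

Such matrices satisfy $\mathbb E\|G_j\|\le2\sqrt N$ [19], and the Gaussian Poincaré inequality gives $\operatorname{Var}\|G_1+iG_2\|\le1$. Because $a_Z$ is a state,

$$\|Z-Z'\|_*^2\le\mathbb E\|Z-Z'\|^2\le16N+1\le17N.\tag{S7}$$

Insert (S5)–(S7) into $\|Z\|_*\le\|Z'\|_*+\|Z-Z'\|_*$ and divide by $\sqrt{kM/2d}$. Since $2dN/(kM)=2d^2/k$, we find

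$$\sqrt F\le\sqrt{F_\to}+\Big(\frac32+\sqrt2+\sqrt{34}\Big)\frac d{\sqrt k}\le\sqrt{F_\to}+\frac{9d}{\sqrt k}.\qquad\blacksquare$$

### S2. Choice of the subsystems

For $X$ on $\mathbb C^q\otimes\mathbb C^s$, write $\tau(X)=q^{-1}\operatorname{Tr}_{\mathbb C^q}X$. The next lemma is a finite-dimensional form of Voiculescu's inequality for sums of free variables; see [20] for its operator-valued version.

**Lemma 1.** *For all $q,L,s$ and $\xi>0$, there exist $t$ and $U_1,\dots,U_L$ such that all positive operators $X_1,\dots,X_L$ on $\mathbb C^q\otimes\mathbb C^s$ satisfy*

$$\Big\|\sum_y\iota_y(X_y)\Big\|\le(1+\xi)\Big(\max_y\|X_y\|^{1/2}+\Big\|\sum_y\tau(X_y)\Big\|^{1/2}\Big)^2.\tag{S8}$$

*Proof.* First let $\iota_y$ denote the inclusions into the reduced free product of $L$ copies of the $q\times q$ matrices, each with its normalized trace.

In the free-product Hilbert space, let $p_y$ project onto the words whose first letter comes from copy $y$. These projections are mutually orthogonal, and

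$$(1-p_y)\,\iota_y(X)\,(1-p_y)=(1-p_y)\otimes\tau(X).$$

For a unit vector $\psi$, write $\psi=p_y\psi+(1-p_y)\psi$ in the $y$th term below. Minkowski's inequality gives

$$\Big(\sum_y\|\iota_y(X_y)^{1/2}\psi\|^2\Big)^{1/2}\le\max_y\|X_y\|^{1/2}+\Big\|\sum_y\tau(X_y)\Big\|^{1/2}.$$

This is (S8) with $\xi=0$.

Now take independent Haar unitaries $U_y$ and let $t\to\infty$. Collins and Male [21] proved that independent Haar unitaries, together with a strongly convergent family of deterministic matrices, are strongly asymptotically free. That is, almost surely, the norm of every $*$-polynomial in them, with matrix coefficients of fixed size, converges to its norm in the reduced free product.

Apply this with the matrix units of $\mathbb C^q$ tensored with $I_t$. Conjugates of an algebra by free Haar unitaries are free. So for each tuple $(X_y)$, the left side of (S8) converges almost surely to its free value.

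The left side is Lipschitz in the tuple, uniformly in $t$. The convergence is therefore uniform on the compact set where $\max_y\|X_y\|=1$. On that set the squared bracket in (S8) is at least one, so (S8) holds there for large $t$. Homogeneity gives the general case. $\blacksquare$

For Theorem 2, we take the unitaries given by Lemma 1 with $s=q^{k_0}$. Padding with zeros shows that (S8) then holds for all smaller $s$.

### S3. Proof of Theorem 2(a)

The state (3) is obtained from a maximally entangled state on $A\tilde A$ as follows. Choose $y$ uniformly, apply $U_y^T$ to $\tilde A$, and give Bob the factor $\mathbb C^q$ together with $y$. Alice's instrument commutes with this process.

Condition on her outcome, which leaves some state on $\tilde AA'$. Let $\mathcal D_y$ be Bob's decoder for that outcome and label $y$, and put $X_y=(\mathcal D_y^\dagger\otimes\mathrm{id})(\Phi^M)$. The conditional fidelity is at most

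$$\frac1L\Big\|\sum_y\bar U_y(X_y\otimes I_t)U_y^T\Big\|=\frac1L\Big\|\sum_y\iota_y(\bar X_y)\Big\|,$$

where the bar denotes complex conjugation.

A state of Schmidt number at most $q$ has fidelity at most $q/M$ with $\Phi^M$. Hence $\|X_y\|\le\min\{1,q/M\}$. Also, $\tau(X_y)=\mathcal D_y(\pi)^T/M\le I/M$. Lemma 1 now gives the claim. $\blacksquare$

### S4. An estimate used in both constructions

Both extensions begin by measuring the labels $y_1,\dots,y_k$. Fix their values. Call the Bobs with label $z$ *group $z$*, and let $k_z$ be their number.

Let $r\ge q$, and let $W$ embed $A_z$ and each $Q_i$ of group $z$ into $\mathbb C^r$. On $(\mathbb C^r)^{\otimes(1+k_z)}$, define

$$H_z=\sum_{i:\,y_i=z}\Phi^r_{A_zQ_i},$$

and let $\Pi_z$ project onto its kernel.

The spectrum of $H_z$ is known from port-based teleportation [22,23]. Write the Schur–Weyl decomposition as $(\mathbb C^r)^{\otimes k_z}=\bigoplus_\mu\mathcal V_\mu\otimes\mathcal S_\mu$. Under the action $\bar V\otimes V^{\otimes k_z}$ of the unitary group,

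$$\mathbb C^r\otimes\mathcal V_\mu=\bigoplus_j\mathcal V_{\mu-e_j}.$$

Here $\mu-e_j$ is $\mu$ with its $j$th entry lowered by one, and the sum runs over those $j\le r$ for which this sequence is nonincreasing. On $\mathcal V_{\mu-e_j}\otimes\mathcal S_\mu$, the operator $H_z$ acts as the scalar

$$\frac{r+\mu_j-j}{r}.\tag{S9}$$

The range of $W$ lies in the sectors where $\mu$ has at most $q$ rows. In these sectors, either $j=r$ and $\mu_r=0$, or $j\le q$ and $\mu_j\ge1$. Every nonzero eigenvalue there is thus at least

$$\delta=\frac{r-q+1}{r},$$

and so $I-\Pi_z\le H_z/\delta$ on these sectors.

Put $X_z=W^\dagger(I-\Pi_z)W$ and $P_z=\iota_z(X_z)$. Then $0\le X_z\le I$. Compressing $\Phi^r$ by $W$ gives $(q/r)\Phi^q$, and $\tau(\Phi^q)=I/q^2$. It follows that $\tau(X_z)\le k_zI/(q\delta r)$. Lemma 1, with $\mathbb C^s=Q_1\cdots Q_k$, yields

$$\Big\|\sum_zP_z\Big\|\le(1+\xi)\left(1+\sqrt{\frac{k}{q(r-q+1)}}\right)^2\tag{S10}$$

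for every choice of labels.

### S5. Proof of Theorem 2(b)

Let $\theta=[M(k+LM)/q^2]^{1/3}$. We may assume $\theta\le1/4$, since otherwise the claim is trivial.

Let $r=MK$ be the least multiple of $M$ with $r\ge(1+\theta)q$. Because $M\le\theta q$, we have $r\le(1+2\theta)q$. We also have $\delta r\ge\theta q$. Write $\mathbb C^r=\mathbb C^M\otimes\mathbb C^K$, and set $c=e^{-2\theta}/(1+\xi)$.

*The signed protocol*—The parties share independent Haar unitaries $V_1,\dots,V_L$ on $\mathbb C^r$. Each Bob reads his label $y$, embeds $Q$ into $\mathbb C^r$, applies $V_y$, and keeps the factor $\mathbb C^M$.

For $1\le z\le L$, let $\mathcal M_z$ be the channel in which Alice embeds $A_z$, applies $\bar V_z$, and keeps $\mathbb C^M$. Let $\mathcal M_0$ be the channel in which she outputs $\pi$. Define

$$\mathcal M=c\sum_{z=1}^L\mathcal M_z+(1-cL)\,\mathcal M_0 .\tag{S11}$$

Each term is a mixture of product channels in which the Bobs act identically, and the coefficients sum to one. So $\mathcal M$ is trace preserving, permutation covariant, and fully no-signaling, and it has a marginal $\mathcal K$ as in (1).

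*Fidelity*—Consider the term of (3) with label $y$. The protocol $\mathcal M_y$ achieves fidelity at least $q/r$, because $\Phi^M\otimes I\ge\Phi^r$ and $\Phi^r$ is invariant under $\bar V_y\otimes V_y$.

Every other protocol in (S11) outputs $\pi\otimes\pi$ on $A'B_1'$, and their coefficients sum to $1-c\ge0$. The fidelity of $\mathcal K$ is therefore at least

$$\frac{cq}r\ge\frac{e^{-4\theta}}{1+\xi}\ge1-\xi-4\theta .$$

*Complete positivity*—Fix the labels, and postpone the step in which the Bobs discard $\mathbb C^K$. Write $\succeq$ for the completely positive order.

By Schur's lemma, $\mathcal M_0$ measures the Young diagram $\mu$ of each group and leaves the registers $\mathcal S_\mu$ untouched. It discards $A$ and the registers $\mathcal V_\mu$, and it outputs maximally mixed states on $A'$ and on the $\mathcal V_\mu$.

Let $E$ be an operator on $AQ_1\cdots Q_k$ that commutes with the permutations within each group. It is block diagonal in the diagrams and acts only on the discarded registers. Define

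$$\mathcal M_0[E](X)=\mathcal M_0(EX).$$

This map is linear in $E$. For $E\ge0$ it equals $\mathcal M_0(E^{1/2}XE^{1/2})$, so it is completely positive.

In $\mathcal M_z$, the groups other than $z$ are treated as in $\mathcal M_0$, while $A_z$ and group $z$ are twirled by $\bar V_z\otimes V_z^{\otimes k_z}$. Since $r>q$, the kernel of $H_z$ in a sector $\mu$ with at most $q$ rows is $\mathcal V_{\mu-e_r}\otimes\mathcal S_\mu$. The representation $\mathcal V_{\mu-e_r}$ has last weight $-1$, so it occurs in no other sector.

The twirl is a sum of completely positive maps, one for each isotypic component. Let $\Pi_\mu$ project onto $\mathcal V_{\mu-e_r}\subset\mathbb C^r\otimes\mathcal V_\mu$. The corresponding term projects with $\Pi_\mu$, leaves $\mathcal S_\mu$ untouched, and replaces the state of $\mathbb C^r\otimes\mathcal V_\mu$ by $\Pi_\mu/\operatorname{Tr}\Pi_\mu$. We obtain a lower bound on $\mathcal M_z$ by keeping only these terms.

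Let $A''=\mathbb C^K$ be the factor that Alice discards. By (S9) in dimension $M$,

$$\frac1K\operatorname{Tr}_{A''}H_z=\frac1{K^2}\sum_{i:\,y_i=z}\Phi^M_{A'B_i'}\le\frac{1+k_z/M}{K^2}\,I .$$

Now use $\Pi_\mu\ge I-H_z/\delta$ and $\operatorname{Tr}\Pi_\mu\le r\dim\mathcal V_\mu$. These give

$$\frac{\operatorname{Tr}_{A''}\Pi_\mu}{\operatorname{Tr}\Pi_\mu}\ge(1-\eta_z)\,\pi_{A'}\otimes\pi_{\mathcal V_\mu},\qquad\eta_z=\frac{1+k_z/M}{\delta K^2}.$$

On the input, the retained terms together have measurement operator $\iota_z(W^\dagger\Pi_zW)=I-P_z$. Hence

$$\mathcal M_z\succeq(1-\eta_z)\,\mathcal M_0[I-P_z]\succeq\mathcal M_0[I-P_z-\eta_zI].$$

Substituting into (S11) gives

$$\mathcal M\succeq\mathcal M_0\Big[I-c\sum_z(P_z+\eta_zI)\Big].\tag{S12}$$

By (S10), $\|\sum_zP_z\|\le(1+\xi)(1+\theta)^2$. Furthermore,

$$\sum_z\eta_z=\frac{M(LM+k)}{\delta r^2}\le\theta^2 .$$

Since $(1+\theta)^2+\theta^2\le e^{2\theta}$, the operator in brackets in (S12) is positive. Thus $\mathcal M$ is a channel. $\blacksquare$

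### S6. Proof of Theorem 2(c)

Take $r=M-1$, and regard $\mathbb C^r$ as the span of $|1\rangle,\dots,|M-1\rangle$ in $\mathbb C^M$. Let $1/c$ be the right side of (S10).

After measuring the labels, the extension applies an instrument with outcomes $z=1,\dots,L$ and a failure outcome. Outcome $z$ has Kraus operator $\sqrt c\,(I-\Pi_z)W$, acting on $A_z$ and group $z$. This instrument exists because $c\sum_zP_z\le I$.

On outcome $z$, Alice and the Bobs of group $z$ output their embedded systems, and all other Bobs output $|M\rangle$. On failure, Alice outputs $|1\rangle$ and every Bob outputs $|M\rangle$. Finally, the output is twirled by $\bar V\otimes V^{\otimes k}$, with $V$ Haar distributed on $\mathbb C^M$. The resulting channel is permutation covariant.

Suppose that Bob $i$ has label $z$. Every outcome other than $z$ contributes zero to his fidelity with Alice. Since $\Phi^r_{A_zQ_i}\Pi_z=0$, outcome $z$ contributes the expectation of

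$$\frac{cr}M\,W^\dagger(I-\Pi_z)\,\Phi^r_{A_zQ_i}\,(I-\Pi_z)W=\frac{cq}M\,\Phi^q_{A_zQ_i}.$$

For every input, the output on $A'B_i'$ is therefore the isotropic state whose fidelity is the expectation of

$$\frac{cq}M\sum_z\Phi^q_{A_zQ_i}\otimes|z\rangle\langle z|_{Y_i}.$$

This operator acts only on $AB_i$, so (1) holds. Its expectation in the state (3) is $cq/M$, which is the claimed bound. $\blacksquare$

### S7. Proofs of Corollaries 2 and 3

*Corollary 2*—The upper bound and the limit zero follow from Theorem 1.

For the lower bound, suppose first that $d<2^{12}$. On a product state, $F_\to=1/M$. Preparing $\Phi^M$ between Alice and a uniformly random Bob shows that $F_k\ge1/k$. Letting $M\to\infty$ gives a difference of at least $1/\sqrt k\ge2^{-12}d/\sqrt k$.

If $d\ge2^{12}$, take

$$L=64,\qquad q=\lfloor d/64\rfloor,\qquad M=q+\max\{q,\lceil k/q\rceil\},$$

and let $\xi\to0$. Theorem 2(c) gives $\sqrt{F_k}\ge\frac12\sqrt{q/M}$. Since $q\ge64$, Theorem 2(a) gives $\sqrt{F_\to}\le\frac14\sqrt{q/M}$. We have $M/q\le3\max\{1,k/q^2\}$ and $q\ge d/65$. The supremum is therefore at least $\min\{1,d/\sqrt k\}/(260\sqrt3)$.

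Finally, suppose that $k/d^2\to0$. Fix $L=M$, take $q=\lfloor d/L\rfloor$, and let $\xi\to0$. Parts (a) and (b) of Theorem 2 give $F_\to\le4/M+o(1)$ and $F_k^{\rm NS}\to1$. As $M$ is arbitrary, both suprema tend to one. $\blacksquare$

*Corollary 3*—Choose $L$ so that $(L^{-1/2}+2^{-1/2})^2<1-\varepsilon$. Let $\rho_q$ be the state of Theorem 2 with $k_0=q^2$ and $\xi=1/q$.

Dephasing $Q$ turns $\rho_q$ into a separable state $\sigma$ with $\rho_q\le q\sigma$. Hence $2^{-E_k^\varepsilon}\ge(1-\varepsilon)/q$. If $k/q\to\infty$, then (2) gives

$$D^{(k)}(\rho_q,1,\varepsilon)\le b_k(\rho_q,\varepsilon)\le\log_2\frac q{1-\varepsilon}+o(1).\tag{S13}$$

Suppose also that $k/q^2\to0$. Fix $1<\alpha<1/(1-\varepsilon)$ and put $M=\lceil\alpha q\rceil$. Theorem 2(c) gives $F_k\ge1/\alpha-o(1)$, which exceeds $1-\varepsilon$ for large $q$. Letting $\alpha\to1/(1-\varepsilon)$ and using (S13) proves (ii).

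By (ii) and (2), we have $2^{-E_k^\varepsilon}=(1-\varepsilon+o(1))/q$ in that window. Now $E_k^\varepsilon$ is nondecreasing in $k$ and is at most $\log_2[q/(1-\varepsilon)]$. Comparing with the level $\min\{k,\lceil q^{3/2}\rceil\}$ therefore extends this estimate to every sequence with $k/q\to\infty$. This proves (i).

For (iii), Theorem 2(a) keeps $F_\to(\rho_q,M)$ below $1-\varepsilon$ by a fixed margin for $2\le M\le q^2$ and large $q$. For $M>q^2$, the inequality $\rho_q\le q\sigma$ gives $F_\to\le q/M<1/q$. If $k/q^2\to\infty$, Theorem 1 then gives $F_k(\rho_q,M)<1-\varepsilon$ for all $M\ge2$ and all large $q$. $\blacksquare$

---

## References

[1] E. Kaur, S. Das, M. M. Wilde, and A. Winter, "Extendibility limits the performance of quantum processors," Phys. Rev. Lett. **123**, 070502 (2019), arXiv:2108.03137.

[2] E. Kaur, S. Das, M. M. Wilde, and A. Winter, "Resource theory of unextendibility and nonasymptotic quantum capacity," Phys. Rev. A **104**, 022401 (2021), arXiv:1803.10710.

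[3] T. Holdsworth, V. Singh, and M. M. Wilde, "Quantifying the performance of approximate teleportation and quantum error correction via symmetric 2-PPT-extendible channels," Phys. Rev. A **107**, 012428 (2023).

[4] V. Singh, K. Horodecki, A. Philip, and M. M. Wilde, "Limiting one-way distillable secret key via privacy testing of extendible states," arXiv:2511.04438.

[5] M. Berta, F. Borderi, O. Fawzi, and V. B. Scholz, "Semidefinite programming hierarchies for constrained bilinear optimization," Math. Program. **194**, 781 (2022), arXiv:1810.12197.

[6] G. Kossmann and J. A. Zeiss, "Fixed points in de Finetti hierarchies," arXiv:2607.23689.

[7] L. Ye, B. Bergh, and N. Datta, "Quantum de Finetti theorems for states and channels in any distance measure," arXiv:2609.40343.

[8] F. G. Jeronimo, P. Wu, and H. Xu, "Optimal quantum de Finetti theorems via argmax rounding," arXiv:2608.02590.

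[9] J. A. Zeiss and M. Berta, "The power of PPT in quantum de Finetti theorems," arXiv:2612.25029.

[10] Ł. Pankowski, F. G. S. L. Brandão, M. Horodecki, and G. Smith, "Entanglement distillation by extendible maps," arXiv:1109.1779.

[11] M. Christandl, R. König, G. Mitchison, and R. Renner, "One-and-a-half quantum de Finetti theorems," Commun. Math. Phys. **273**, 473 (2007).

[12] F. G. S. L. Brandão and A. W. Harrow, "Quantum de Finetti theorems under local measurements with applications," arXiv:1210.6367.

[13] S. Ishizaka and T. Hiroshima, "Asymptotic teleportation scheme as a universal programmable quantum processor," Phys. Rev. Lett. **101**, 240501 (2008).

[14] H. Barnum, E. Knill, and M. A. Nielsen, "On quantum fidelities and channel capacities," IEEE Trans. Inf. Theory **46**, 1317 (2000).

[15] C. H. Bennett, I. Devetak, P. W. Shor, and J. A. Smolin, "Inequalities and separations among assisted capacities of quantum channels," Phys. Rev. Lett. **96**, 150502 (2006).

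[16] G. Smith and J. A. Smolin, "Extensive nonadditivity of privacy," Phys. Rev. Lett. **103**, 120503 (2009).

[17] T. Schuster, F. Ma, A. Lombardi, F. Brandão, and H.-Y. Huang, "Strong random unitaries and fast scrambling," preprint (2025).

[18] R. O'Donnell and J. Wright, "Efficient quantum tomography," Proc. 48th ACM STOC (2016), arXiv:1508.01907.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (North-Holland, 2001).

[20] M. Junge, "Embedding of the operator space OH and the logarithmic 'little Grothendieck inequality'," Invent. Math. **161**, 225 (2005).

[21] B. Collins and C. Male, "The strong asymptotic freeness of Haar and deterministic matrices," Ann. Sci. Éc. Norm. Supér. **47**, 147 (2014).

[22] M. Studziński, S. Strelchuk, M. Mozrzymas, and M. Horodecki, "Port-based teleportation in arbitrary dimension," Sci. Rep. **7**, 10871 (2017).

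[23] M. Christandl, F. Leditzky, C. Majenz, G. Smith, F. Speelman, and M. Walter, "Asymptotic performance of port-based teleportation," Commun. Math. Phys. **381**, 379 (2021).
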